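# Entropy Projection in Boosting from a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Kivinen and Warmuth's theorem that the corrective boosting update is a relative entropy projection, dual to minimizing the normalization factor. We prove the whole theorem by writing the duality gap as a sum of elementary integrals whose signs are evident. The proof needs no Lagrange multipliers, minimax equation, convexity, Pythagorean identity or auxiliary inequality. It combines two known devices, and its gain over the most economical classical argument is small.

## 1 Introduction

Boosting algorithms such as AdaBoost [FS97] keep a distribution over the training examples and reweight it exponentially after each weak hypothesis. Schapire and Singer [SS98] proposed choosing the step size to minimize the normalization factor. Kivinen and Warmuth [KW99, Theorem 1] showed that this *corrective update* also solves a second problem. Among the distributions under which the latest weak hypothesis is uncorrelated with the labels, it is the nearest to the old distribution in relative entropy. Their proof goes through a minimax equation for a Lagrangian.

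Shorter routes are known in information theory. They go back to Kullback [Kul59] and Csiszár [Csi75]; see also Della Pietra et al. [DDL97] and the recent treatment by Dymetman [Dym26]. These arguments reduce the problem to *Gibbs' inequality*, which says that the relative entropy between two different distributions is positive. Duality in geometric programming [DPZ67] makes the same use of the weighted arithmetic-geometric mean inequality. Gibbs' inequality is itself a special case of the theorem, so we do not wish to assume it.

Our proof evaluates the difference between the two objective functions in a form that shows both its sign and its zeros. Neither ingredient is ours. Expressing this difference as a relative entropy is the classical Gibbs variational identity (see [Dym26, Section 3.4]). Reading off a sign from a sum of oriented integrals is the device of Alzer's proof of the arithmetic-geometric mean inequality [Alz96]. We only put the two together.

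Section 2 fixes the notation and Section 3 gives the proof. Section 4 says what is saved relative to earlier proofs, and what is not.

## 2 The corrective update

Let $P_m$ be the set of probability vectors in $\mathbf{R}^m$. At round $t$ we have a distribution $\boldsymbol{d}_t\in P_m$ and a vector $\boldsymbol{u}_t\in\mathbf{R}^m$. In boosting, $u_{t,i}=y_ih_t(x_i)$ is the margin of the weak hypothesis $h_t$ on the example $(x_i,y_i)$. For $\alpha\in\mathbf{R}$, put

$$
d_{t+1,i}(\alpha)=\frac{d_{t,i}\,e^{-\alpha u_{t,i}}}{Z_t(\alpha)},
\qquad
Z_t(\alpha)=\sum_{i=1}^m d_{t,i}\,e^{-\alpha u_{t,i}} . \tag{2.1}
$$

The update is corrective if $\boldsymbol{d}_{t+1}(\alpha)$ belongs to

$$
C=\{\,\boldsymbol{d}\in P_m \mid \boldsymbol{d}\cdot\boldsymbol{u}_t=0\,\}.
$$

The relative entropy is

$$
\Delta(\boldsymbol{d},\boldsymbol{d}_t)=\sum_{i=1}^m d_i\ln\frac{d_i}{d_{t,i}} .
$$

As usual, a term is $0$ if $d_i=0$, and $+\infty$ if $d_i>0=d_{t,i}$.

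We take all components of $\boldsymbol{d}_t$ to be positive, as they are in boosting. This loses no generality. If $d_{t,i}=0$, then coordinate $i$ vanishes in every $\boldsymbol{d}_{t+1}(\alpha)$ and in every $\boldsymbol{d}$ with $\Delta(\boldsymbol{d},\boldsymbol{d}_t)<\infty$, so it can be deleted. The vectors $\boldsymbol{d}\in C$ may still have zero components.

## 3 The update as an entropy projection

**Theorem 1 ([KW99])** *Suppose that $C$ contains $\boldsymbol{d}_{t+1}(\alpha)$ for at least one $\alpha\in\mathbf{R}$. Then*

$$
\min_{\boldsymbol{d}\in C}\Delta(\boldsymbol{d},\boldsymbol{d}_t)=\max_{\alpha\in\mathbf{R}}\bigl(-\ln Z_t(\alpha)\bigr), \tag{3.1}
$$

*and both extrema are attained. The minimizer is unique, and for every maximizer $\alpha_t$ we have*

$$
\operatorname*{argmin}_{\boldsymbol{d}\in C}\Delta(\boldsymbol{d},\boldsymbol{d}_t)=\boldsymbol{d}_{t+1}(\alpha_t). \tag{3.2}
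$$

**Proof of Theorem 1** Take any $\boldsymbol{d}\in C$ and $\alpha\in\mathbf{R}$, and write $\boldsymbol{p}=\boldsymbol{d}_{t+1}(\alpha)$. Then

$$
\Delta(\boldsymbol{d},\boldsymbol{d}_t)+\ln Z_t(\alpha)
=\sum_{i=1}^m d_i\ln\frac{d_i}{p_i}
=\sum_{i=1}^m\int_{d_i}^{p_i}\frac{s-d_i}{s}\,\mathrm{d}s . \tag{3.3}
$$

The first equality follows by substituting (2.1), since $\boldsymbol{d}\cdot\boldsymbol{u}_t=0$. The second holds because the $i$th integral equals $p_i-d_i+d_i\ln(d_i/p_i)$, also for $d_i=0$, and both vectors sum to one.

Each integral is positive unless $p_i=d_i$, since it runs either forwards over a positive integrand or backwards over a negative one. Hence

$$
\Delta(\boldsymbol{d},\boldsymbol{d}_t)\ge-\ln Z_t(\alpha),
\quad\text{with equality if and only if } \boldsymbol{d}=\boldsymbol{d}_{t+1}(\alpha). \tag{3.4}
$$

By assumption some pair $(\boldsymbol{d},\alpha)\in C\times\mathbf{R}$ gives equality, which proves (3.1) with both extrema attained. Then every minimizer paired with every maximizer gives equality, which proves uniqueness and (3.2). □

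The notation $\alpha_t=\operatorname{argmax}_\alpha(-\ln Z_t(\alpha))$ of [KW99] is also justified by this. By (3.4), the maximizers are exactly the corrective values of $\alpha$. By (3.2), two maximizers $\alpha$ and $\beta$ give the same distribution, so $(\alpha-\beta)u_{t,i}$ does not depend on $i$. Its mean under that distribution is zero, so $\alpha=\beta$ unless $\boldsymbol{u}_t=\boldsymbol{0}$. In that case every $\alpha$ is a maximizer.

The proof of Theorem 1 applies unchanged to the *totally corrective* update of [KW99]. There $C$ is defined by $\boldsymbol{d}\cdot\boldsymbol{u}_q=0$ for $1\le q\le t$, the parameter ranges over $\mathbf{R}^t$, and $\sum_q\alpha_qu_{q,i}$ replaces $\alpha u_{t,i}$ in (2.1). All we used about the exponent is that its mean is zero under every $\boldsymbol{d}\in C$.

## 4 Comparison with earlier proofs

Each of the following proofs passes through intermediate results that (3.3) makes unnecessary.

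- Kivinen and Warmuth [KW99] import the characterization of the minimum of $Z_t$ from [SS98]. They then minimize a Lagrangian, using a second multiplier and convexity, and establish a minimax equation.
- Della Pietra et al. [DDL97] assume Gibbs' inequality, derive a Pythagorean identity from a four-point identity, and apply it to each of the two problems. Their theorem is more general, since it also covers solutions that are only limits of exponential updates.
- Dymetman [Dym26], who also allows infinite sample spaces, assumes Gibbs' inequality as well. He obtains the projection from a three-point identity (Sections 3.1 and 3.3) and the dual value from a supporting hyperplane inequality (Sections 3.6 and 3.7).

In our proof one computation settles both problems and the uniqueness of the projection. The Pythagorean identity becomes a consequence. Setting $\alpha=\alpha_t$ in (3.3) and using the theorem gives, for all $\boldsymbol{d}\in C$,

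$$
\Delta(\boldsymbol{d},\boldsymbol{d}_t)=\Delta(\boldsymbol{d},\boldsymbol{d}_{t+1}(\alpha_t))+\Delta(\boldsymbol{d}_{t+1}(\alpha_t),\boldsymbol{d}_t).
$$

The closest competitor is the classical argument that stops at the first equality of (3.3) and applies Gibbs' inequality, or equivalently the weighted arithmetic-geometric mean inequality. Written out in the usual way, it has three further steps:

1. Prove Jensen's inequality, or $\ln z\le z-1$, with its case of equality.
2. Apply it to the ratios $p_i/d_i$ on the support of $\boldsymbol{d}$.
3. Account for the coordinates outside that support, both in the bound and in the case of equality.

The second equality of (3.3) replaces these steps by the evaluation of one integral. That is our entire saving over this argument. A reader who takes Gibbs' inequality for granted gains nothing from it, and we do not claim a different underlying idea.

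Some step of this kind must remain, because Theorem 1 contains Gibbs' inequality. Indeed, for $\boldsymbol{u}_t=\boldsymbol{0}$ we have $C=P_m$ and $Z_t\equiv1$. The theorem then says exactly that $\Delta(\boldsymbol{d},\boldsymbol{d}_t)\ge0$, with equality only at $\boldsymbol{d}=\boldsymbol{d}_t$.

## 5 Conclusions

We have proved the entropy projection theorem at full strength, for one constraint or several, from the identity (3.3) and the sign of $s-d_i$. No cited result is used in the proof. It is much shorter than the original and avoids the intermediate identities of the Pythagorean approach. Relative to the direct argument from Gibbs' inequality, it is a modest streamlining and falls short of being a new method.
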